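\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\newtheorem{theorem}{Theorem}[section]
\renewcommand{\thetheorem}{\arabic{section}.\arabic{theorem}}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\D}{\mathcal D}

\title{\bf Almost Sure Global Formation Control with Ternary Plaintexts via Homomorphic Encryption and Dithered Quantization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Homomorphic encryption lets an untrusted server evaluate a formation controller, but only on integers from a bounded plaintext space. The existing stability guarantee for encrypted distance-based formation control is local, assumes infinitesimal and minimal rigidity, and needs a number of digits that depends on the target. We show that this dependence is unavoidable for the quantizer used there, and we remove it by adding dither and one adaptive scale per edge. Every plaintext, including products and scale updates, then lies in $\{-1,0,1\}$. Our guarantees hold from every initial configuration, in any dimension, on any connected graph with at least three agents and realizable positive distances. They require a sampling period below an explicit bound and initial scales that cover the initial errors. With linear error feedback, the errors vanish almost surely if one realization is infinitesimally rigid, and the loop is globally exponentially stable in mean square for almost every target. With cubic error feedback, the agents converge almost surely to a realization, without any rigidity assumption.
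\end{abstract}

\section{Introduction}

Edge computing allows a team of robots to hand its control computation to a third party. Fully homomorphic encryption based on learning with errors (FHE-LWE) keeps the measurements private during that computation \cite{kim}. Since the cryptosystem works with bounded integers, the measurements must first be quantized. The quantizer thus determines both the size of the plaintext space and the stability of the loop.

Encrypted distance-based formation control was proposed in \cite{chaher} and analyzed by Marcantoni, Jayawardhana, Perez Chaher and Bunte \cite{source}. Their mixed uniform-logarithmic quantizer (MULQ) keeps $\sigma$ significant digits of each relative position and distance error. They prove local asymptotic stability for infinitesimally and minimally rigid planar formations when $\sigma$ is large enough \cite[Prop.~4.1]{source}. The exponents are sent separately, and they become unbounded as the errors vanish.

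Other results address parts of this problem. Sun et al.\ \cite{sun} obtain local convergence from logarithmic or binary distance errors, but with exact directions. Park and Kogiso \cite{park} give plant-dependent conditions for stability without overflow in encrypted linear systems. Without quantization, almost global convergence is known for triangulated formations \cite{cbb}, and on connected graphs for a different controller that is given a planar reference configuration \cite{zhao}. Decaying noise was tested numerically as a way out of undesired equilibria in \cite{chen}. We know of no earlier global guarantee for distance-based control over a fixed finite alphabet.

We make three contributions. First, we determine exactly where the loop of \cite{source} can converge exponentially, and show that no single $\sigma$ stabilizes all nondegenerate triangles. Second, we design a sampled scheme with the same encrypted multiplications, all of whose plaintexts are ternary. Third, we prove global convergence of this scheme (Theorem~\ref{main}). Its linear version needs weaker assumptions on the target than \cite{source}, and its cubic version needs only realizability. In exchange, the sensors must draw random numbers and share scale updates with adjacent edges, and the guarantees are probabilistic.

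Several ingredients are borrowed. Dither is classical \cite{gray} and has been used in encrypted control \cite{ren}. Independent rounding of two factors appears in \cite{zipml}. Adaptive scaling goes back to \cite{bl}, and few-level quantizers with small gains are known in consensus \cite{li}. Our analysis of the linear feedback near a target uses the aiming inequality of Liu et al.\ \cite{liu}. The closest precedent for the global argument is due to Wojtowytsch \cite{woj}: noise that vanishes only at global minimizers can drive stochastic gradient descent to them. That work uses unbounded noise, which reaches the minimizers' neighborhood in one jump, and a Polyak--\L ojasiewicz inequality there. Here only finitely many small moves are available, their sizes have memory, and the target may be degenerate.

Section~\ref{sec:pre} fixes the setting and Section~\ref{sec:quant} treats the quantizers. Section~\ref{sec:main} contains the controller and the main theorem. Section~\ref{sec:ex} gives an example and Section~\ref{sec:con} concludes.

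\section{Preliminaries}\label{sec:pre}

\subsection{Homomorphic encryption}

The plaintext space of cardinality $a$ is $[a]=\{x\in\mathbb Z:-a/2\le x<a/2\}$. FHE-LWE provides two encryption maps, a decryption map and a ciphertext product such that
\begin{equation}\label{fhe}
\mathrm{Dec}(\mathrm{Enc}(x))=x,\qquad
\mathrm{Dec}\big(\mathrm{Enc2}(x)\circledast\mathrm{Enc}(y)\big)=xy
\end{equation}
whenever $x,y,xy\in[a]$ and the injected errors are small enough relative to the modulus \cite{kim}. As in \cite{source}, we assume that the encryption parameters guarantee \eqref{fhe}. We only use $[3]=\{-1,0,1\}$. This is the smallest space $[a]$ that contains a nonzero product of two of its elements.

\subsection{Formation graph and distance-based control}

Let $\mathbb G$ be a connected undirected graph with $n\ge3$ vertices, $m$ edges, maximum degree $\Delta$ and incidence matrix $B$. We write $l\sim k$ if the distinct edges $l$ and $k$ share a vertex. The agents move in $\R^N$, $N\ge1$, according to $\dot p=u$, where $p=\mathrm{col}(p_1,\dots,p_n)$. Put $\bar B=B\otimes I_N$, so that $\|\bar B\|^2\le2\Delta$. Norms are Euclidean unless marked otherwise. The relative positions and distance errors are
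\[
z=\bar B^Tp,\qquad e_k=\|z_k\|^2-d_k^2 .
\]
The desired distances are positive, and we choose the unit of length so that $0<d_k<1$. With $D_z=\mathrm{diag}(z_1,\dots,z_m)$, the rigidity matrix is $D_z^T\bar B^T$ and the gradient law is $u=-\bar BD_ze$.

We assume throughout that the set of \emph{realizations} $\D=\{p:e(p)=0\}$ is nonempty, and we put $\rho(p)=\mathrm{dist}(p,\D)$. Let $H=\mathrm{im}\,\bar B=\{p:\sum_ip_i=0\}$. The set $\D\cap H$ is compact. The controllers below preserve the centroid and commute with translations, so we may assume $p\in H$ when convenient.

Call a realization $p^*$ \emph{regular} if, for some $\kappa>0$,
\begin{equation}\label{eb}
\rho(p)\le\kappa\|e(p)\|\quad\text{for all $p$ near $p^*$}.
\end{equation}
Regular realizations may be flexible and may have redundant edges.

\begin{lemma}\label{reg}
\begin{enumerate}
\item[(i)] Every realization at which the rigidity matrix attains its maximum rank is regular. This includes all infinitesimally rigid realizations.
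\item[(ii)] For Lebesgue-almost every configuration, all realizations of its edge lengths are regular.
\item[(iii)] If $p$ is close enough to a regular realization and $\pi\in\D$ is nearest to $p$, then
\begin{equation}\label{aim}
2(p-\pi)^T\bar BD_ze\ge\tfrac34\|e\|^2 .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The rank is constant near such a point. By the constant rank theorem, $e$ is a linear projection in suitable smooth local coordinates, which gives \eqref{eb}.

(ii) Let $F(p)=\mathrm{col}(\|z_k\|^2)$, let $s$ be its maximum rank, and let $\Sigma$ be the algebraic set where the rank is smaller. It is a finite union of semialgebraic manifolds on which $F$ has rank less than $s$, so $\dim F(\Sigma)<s$ \cite[Ch.~9]{bcr}. Every nonempty open set contains a point of rank $s$, so its image is not contained in $F(\Sigma)$. Thus the semialgebraic set $F^{-1}(F(\Sigma))$ has empty interior, and hence measure zero. Outside it, (i) applies to all realizations.

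(iii) Put $\zeta=\bar B^T(p-\pi)$. From $\|z_k-\zeta_k\|=d_k$ we get $2z_k^T\zeta_k=e_k+\|\zeta_k\|^2$. Hence
\[
2\zeta^TD_ze\ge\|e\|^2-2\Delta\rho^2\|e\|\ge(1-2\Delta\kappa\rho)\|e\|^2,
\]
and \eqref{aim} follows for small $\rho$.
\end{proof}

In the proofs, $c$ and $C$ denote positive constants that may change from line to line. They do not depend on time or on the current state.

\section{Dithered Ternary Quantizer}\label{sec:quant}

We first explain why the quantizer has to change. The MULQ is $Q(x)=\lceil S(x)x\rfloor/S(x)$, with $Q(0)=0$, where $S(x)=10^{\sigma-\lfloor\log_{10}|x|\rfloor-1}$ and $\lceil\cdot\rfloor$ rounds to the nearest integer. It satisfies $|Q(x)-x|\le5\cdot10^{-\sigma}|x|$ \cite[Lemma~3.1]{source}. The closed loop of \cite{source} is
\begin{equation}\label{old}
\dot p=-\bar BD_{Q(z)}Q(e).
\end{equation}
We consider its Krasovskii solutions, which include the Filippov solutions.

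\begin{proposition}\label{limit}
\begin{enumerate}
\item[(i)] Let $p^*$ be a regular realization. For all large $\sigma$ there are $c,C>0$ such that the solutions of \eqref{old} starting near $p^*$ satisfy $\|e(t)\|\le C\exp(-ct)\|e(0)\|$. If $p^*$ is not regular, this holds for no $\sigma$.
\item[(ii)] For every $\sigma$ there is a nondegenerate planar triangle for which $e=0$ is not locally asymptotically stable. There is also a collinear triangle for which stability fails in this sense for all $\sigma$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Solutions satisfy $\dot p=-\bar Bf$ with $\|f_k-z_ke_k\|\le\varepsilon\|z_k\||e_k|$, where $\varepsilon=(1+5\cdot10^{-\sigma})^2-1$. Suppose that $p^*$ is regular and $8\sqrt{2\Delta}\,\kappa\varepsilon\le1$. Near $p^*$ we have $\|z_k\|\le1$, and \eqref{eb} and \eqref{aim} give, for almost every $t$,
\[
\tfrac{d}{dt}\rho^2\le2(p-\pi)^T\dot p\le-\tfrac34\|e\|^2+2\sqrt{2\Delta}\,\varepsilon\rho\|e\|\le-\rho^2/(2\kappa^2).
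\]
Since $\|\dot p\|\le C\rho$, solutions that start close enough stay near $p^*$, where $\rho$ and $\|e\|$ are comparable. Conversely, the exponential estimate gives $\rho(p(0))\le\int_0^\infty\|\dot p\|\,dt\le C\|e(0)\|$, which is \eqref{eb}.

(ii) Orient the edges so that $z_3=z_1+z_2$, and write $z_k=\frac1{10}(a_k+b_k,\,a_k-b_k)$. Take the target
\[
(a_1,a_2,a_3)=(1,1,2),\qquad(b_1,b_2,b_3)=(\eta,-\eta,0),\qquad0\le\eta\le10^{-\sigma}/4 .
\]
In a neighborhood of it, every $Q(z_k)$ equals $(0.1,0.1)$ or $(0.2,0.2)$. The $b_k$ are therefore constant along solutions in that neighborhood.

Start from the same configuration with $\eta$ replaced by a slightly larger $\eta'$, and suppose that $e=0$ is asymptotically stable. Since $e$ stays small and the $b_k$ are constant, the $a_k$ stay close to their target values. The solution thus never leaves the neighborhood. Now $e\to0$ forces $a_3\to2$ and $a_1,a_2\to(1+\eta^2-\eta'^2)^{1/2}<1$, contradicting $a_3=a_1+a_2$. The choices $\eta>0$ and $\eta=0$ give the two claims.
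\end{proof}

The proof of (ii) does not depend on how $e$ is quantized. So one digit for the relative positions, as suggested after Proposition~4.1 in the arXiv version of \cite{source}, does not always suffice.

The obstruction is the bias of $Q$, which dither removes. For $|x|\le1$ define
\[
T(x)=\lceil x/4+\omega\rfloor,
\]
where $\omega$ is uniform on $(-1,1)$ and is drawn independently at every use.

\begin{lemma}\label{tern}
For all $|x|\le1$:
\begin{description}
\item[(A1)] $T(x)\in\{-1,0,1\}$, and each value has probability at least $1/8$;
\item[(A2)] $\E T(x)=x/4$ and $\E T(x)^2=1/2$.
\end{description}
\end{lemma}

\begin{proof}
We have $|x/4+\omega|<3/2$, $\PP(T(x)=\pm1)=1/4\pm x/8$ and $\PP(T(x)=0)=1/2$.
\end{proof}

\section{Distance-based Secure Formation Control}\label{sec:main}

\subsection{Distributed control with ternary plaintexts}

The input is held constant over sampling intervals of length $h$, where
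\begin{equation}\label{step}
0<h\le2^{-14}N^{-1}\Delta^{-3/2}.
\end{equation}
This bound involves neither the number of agents nor a rigidity margin. From now on $t=0,1,\dots$ counts samples. A superscript $+$ marks the next sample, and $\E X^+$ is conditional on the present state.

Fix $\nu\in\{1,3\}$, and let $\phi_1(x)=x$ and $\phi_3(x)=x\min\{1,x^2\}/3$. The sensing node of edge $k$ forms
\[
v_k=\frac{z_k}{\max\{1,\|z_k\|\}},\qquad
g_k=\frac{e_k}{\max\{1,\|z_k\|\}},\qquad w_k=\phi_\nu(g_k).
\]
Near $\D$ we have $v_k=z_k$ and $w_k=e_k^\nu/\nu$. For $\nu=1$ these are the signals used in \cite{source}. The derivative of $g_k$ with respect to $\|z_k\|$ lies in $[0,2]$, and $\phi_\nu$ is $1$-Lipschitz. Hence $w_k$ is $2$-Lipschitz in $z_k$. It vanishes exactly when $e_k=0$.

Each edge has a scale $r_k$, which replaces the MULQ exponent. Let $\gamma$ be the least power of two with $\gamma^2\ge8\Delta$, so that $4\le\gamma<\sqrt{32\Delta}$. Let $\langle x\rangle$ be the least integer power of two that is at least $|x|$, with $\langle0\rangle=0$. The scales evolve by
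\begin{equation}\label{scale}
r_k^+=\max\Big\{\langle w_k^+\rangle,\ \frac{r_k}2,\ \max_{l\sim k}\frac{r_l}\gamma\Big\}.
\end{equation}
The last term keeps an edge active while its neighbors have errors, even if its own error is zero.

A state $(p,r)$ is \emph{admissible} if every $r_k$ is an integer power of two and
\[
|w_k|\le r_k,\qquad r_l\le2\gamma r_k\quad\text{for all $k$ and all } l\sim k .
\]
For any $p(0)$, a common initial scale $2^j\ge\|w(0)\|_\infty$ is admissible. The initial scales are agreed in advance.

At each sample, the sensing node of edge $k$ draws
\[
\alpha_{k,j}=T(v_{k,j})\quad(j=1,\dots,N),\qquad\beta_k=T(w_k/r_k).
\]
It sends $\mathrm{Enc2}(\alpha_{k,j})$, $\mathrm{Enc}(\beta_k)$ and, for $t\ge1$, the encrypted increment $\log_2(r_k(t)/r_k(t-1))$. The server returns the $N$ products $\mathrm{Enc2}(\alpha_{k,j})\circledast\mathrm{Enc}(\beta_k)$ to the two agents of the edge. It relays the increment to these agents and to the sensing nodes of adjacent edges. The agents decrypt and rescale, so by \eqref{fhe} the closed loop consists of \eqref{scale} and
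\begin{equation}\label{loop}
p^+=p-h\bar Bf,\qquad f_k=16\,r_k\beta_k\alpha_k\in\R^N .
\end{equation}
The next lemma shows that the quantizers never overflow and that the increments are ternary too.

\begin{lemma}\label{basic}
From every admissible state:
\begin{description}
\item[(B1)] the next state is admissible and $r_k^+/r_k\in\{\frac12,1,2\}$;
\item[(B2)] $\|r^+\|^2\le\frac58\|r\|^2+8\|w\|^2$;
\item[(B3)] $\E p^+=p-h\bar BD_vw$, $\ \E\|p^+-p\|^2\le\frac h{128}\|r\|^2$, and $\|p^+-p\|^2\le\frac h{32}\|r\|^2$.
\end{description}
\end{lemma}

\begin{proof}
Each endpoint of edge $k$ meets at most $\Delta$ edges $l$, and for these $\|f_l\|\le32\sqrt N\gamma r_k$. By \eqref{step},
\[
|w_k^+|\le r_k+2\|z_k^+-z_k\|\le(1+128h\sqrt N\Delta\gamma)r_k\le2r_k .
\]
All three terms in \eqref{scale} are thus at most $2r_k$, and $r_k^+$ is a power of two in $[r_k/2,2r_k]$. Also $|w_k^+|\le r_k^+$, and $r_l^+\le2r_l\le2\gamma r_k^+$ for $l\sim k$. This proves (B1).

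Bound the square of the maximum in \eqref{scale} by the sum of the squares. Each edge is adjacent to fewer than $2\Delta\le\gamma^2/4$ others, so $\|r^+\|^2\le4\|w^+\|^2+\frac12\|r\|^2$. Moreover,
\[
\|w^+\|\le\|w\|+2h\|\bar B^T\bar Bf\|\le\|w\|+64h\Delta\sqrt N\|r\|\le\|w\|+\tfrac18\|r\| .
\]
This gives (B2).

By independence and (A2), $\E f_k=v_kw_k$ and $\E\|f_k\|^2=64Nr_k^2$. In addition, $\|f_k\|^2\le256Nr_k^2$. Now (B3) follows from $\|\bar B\|^2\le2\Delta$ and $hN\Delta\le2^{-14}$.
\end{proof}

\subsection{Global stability analysis of the closed loop}

\begin{theorem}\label{main}
Let $\mathbb G$ be connected with $n\ge3$, let the distances $d_k\in(0,1)$ be realizable in $\R^N$, and let $h$ satisfy \eqref{step}. Run \eqref{scale}--\eqref{loop} from any configuration $p(0)$ with admissible scales $r(0)$. Then all plaintexts lie in $\{-1,0,1\}$, and the following hold.
\begin{description}
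\item[(T1)] If $\nu=1$ and at least one realization is regular, then $e(t)\to0$ and $r(t)\to0$ almost surely.
\item[(T2)] If $\nu=1$ and all realizations are regular, there are $C>0$ and $\lambda\in(0,1)$, independent of the initial state, such that
\[
\E\big[\rho(p(t))^2+\|r(t)\|^2\big]\le C\lambda^t\big[\rho(p(0))^2+\|r(0)\|^2\big]\qquad(t\ge0).
\]
Almost surely, $p(t)$ converges exponentially to a realization.
\item[(T3)] If $\nu=3$, then almost surely $p(t)$ converges to a realization, $r(t)\to0$, and $\|e(t)\|=o(t^{-1/4})$. No regularity is required.
\end{description}
Moreover, $(p^*,0)$ is stable in probability for every regular realization $p^*$ if $\nu=1$, and for every realization $p^*$ if $\nu=3$.
\end{theorem}

By Lemma~\ref{reg}, (T1) covers the infinitesimally rigid targets of \cite{source}, and (T2) covers almost every target on $\mathbb G$. Stability in probability is spelled out in Lemma~\ref{capture}.

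The proof uses the function
\[
W=\rho(p)^2+\tfrac h{16}\|r\|^2 .
\]
Three lemmas treat its large, small and intermediate values. All states below are admissible.

\begin{lemma}\label{drift}
We always have $W^+\le5W$, and there are $\mu_0\in(0,1)$ and $b_0>0$ such that
\begin{equation}\label{far}
\E W^+\le(1-\mu_0)W+b_0 .
\end{equation}
If $\nu=1$ and $p$ is close enough to a regular realization, then
\begin{equation}\label{near}
\E W^+\le(1-\mu)W,\qquad\mu=\tfrac14\min\{1,h/\kappa^2\}.
\end{equation}
\end{lemma}

\begin{proof}
By (B3) and (B1), $\rho(p^+)^2\le2\rho^2+\frac h{16}\|r\|^2$ and $\|r^+\|^2\le4\|r\|^2$. Hence $W^+\le5W$.

Let $\pi\in\D$ be nearest to $p$, and put $\zeta=\bar B^T(p-\pi)$. Expanding $\rho(p^+)^2\le\|p^+-\pi\|^2$ and using (B2) and (B3), we get
\begin{equation}\label{one}
\E W^+\le W-2h\,\zeta^TD_vw+\tfrac h2\|w\|^2-\tfrac h{64}\|r\|^2 .
\end{equation}
Near a regular realization and for $\nu=1$, \eqref{aim} bounds the right side by $W-\frac h4\|e\|^2-\frac h{64}\|r\|^2$. With \eqref{eb}, this proves \eqref{near}.

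In general $|z_k^Tv_k-g_k|\le1$, $\|z_k-\zeta_k\|\le1$ and $\|v_k\|\le1$. Hence $|\zeta_k^Tv_k-g_k|\le2$. Since $g_kw_k\ge w_k^2$,
\[
\zeta^TD_vw\ge\sum_k(w_k^2-2|w_k|)\ge\tfrac12\|w\|^2-2m .
\]
Thus \eqref{one} gives $\E W^+\le W-\frac h2\|w\|^2-\frac h{64}\|r\|^2+4hm$. Finally, $|w_k|\ge(\|z_k\|-2)/3$, and on $H$ we have $\|z\|\ge c\|p\|$ and $\rho\le\|p\|+C$. So $\|w\|^2\ge c\rho^2-C$, and \eqref{far} follows.
\end{proof}

Let $\mathcal A_1$ be the event that $W(t)\to0$. Let $\mathcal A_3$ be the event that, in addition, $p(t)$ converges and $\|e(t)\|=o(t^{-1/4})$. Discarding finitely many samples does not affect either event.

We use two classical results. The \L ojasiewicz inequality \cite{loj} states that near a zero of a real analytic function $V\ge0$, one has $\|\nabla V\|\ge cV^\theta$ for some $\theta\in[\frac12,1)$. The Robbins--Siegmund theorem \cite{rs} implies that a nonnegative adapted process $X$ converges almost surely if $\E X^+\le X+\xi$, where $\xi\ge0$ is adapted and $\sum_t\xi(t)<\infty$ almost surely.

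\begin{lemma}\label{capture}
Let $p^*\in\D$, and assume that it is regular if $\nu=1$. Put $\chi=\|p-p^*\|+\|r\|$. For every $\varepsilon>0$ there is $\delta>0$ such that $\chi(0)\le\delta$ implies
\[
\PP\big(\mathcal A_\nu\text{ occurs and }\chi(t)\le\varepsilon\text{ for all }t\big)\ge1-\varepsilon .
\]
\end{lemma}

\begin{proof}
We may take $\varepsilon<1$ as small as needed, and $\delta<\varepsilon$. Let $\tau$ be the first time at which $\chi>\varepsilon$.

\emph{Case $\nu=1$.} By \eqref{near}, $\E[W(t)\mathbf 1_{t<\tau}]\le(1-\mu)^tW(0)$. Jensen's inequality then gives
\[
\E\sum_{t<\tau}\sqrt{W(t)}\le C\delta .
\]
By (B1) and (B3), $|\chi^+-\chi|\le C\sqrt W$. Markov's inequality yields $\PP(\tau<\infty)\le C\delta/(\varepsilon-\delta)$, which is at most $\varepsilon$ for small $\delta$. On $\{\tau=\infty\}$ the sum above is almost surely finite, so $W(t)\to0$.

\emph{Case $\nu=3$.} Put $V=\frac1{24}\sum_ke_k^4$ and $J=\|r\|^{8/3}$. Before time $\tau$ we have
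\[
\bar BD_vw=\nabla V,\qquad\|w\|\le\|e\|^3,\qquad\|e\|^8\le CV^2,\qquad\|r\|\le1 .
\]
On bounded sets $\|\nabla^2V\|\le C\|e\|^2$. On the segment from $p$ to $p^+$, the norm of the error is at most $\|e(p)\|+C\|r\|$. Taylor's formula, (B3) and Young's inequality $\|e\|^2\|r\|^2\le\|e\|^8+J$ therefore give
\[
\E V^+\le V-h\|\nabla V\|^2+C(\|e\|^2+\|r\|^2)\|r\|^2\le V-h\|\nabla V\|^2+C_1(V^2+J)
\]
for some $C_1>0$. By (B2) and convexity of $x\mapsto x^{4/3}$,
\[
J^+\le\tfrac58J+C\|w\|^{8/3}\le\tfrac58J+CV^2 .
\]
So the positive function $U=V+\frac83(C_1+1)J$ satisfies
\[
\E U^+\le U-h\|\nabla V\|^2-J+CV^2 .
\]
The constants remain valid when $\varepsilon$ is reduced. Since the \L ojasiewicz exponent $\theta$ is less than $1$, we can choose $\varepsilon$ so that $CV^2\le\frac h2\|\nabla V\|^2$. With $\Gamma=\|\nabla V\|+\sqrt J$ we obtain, before time $\tau$,
\begin{equation}\label{U}
\E U^+\le U-c\Gamma^2,\qquad U^\theta\le C\Gamma,\qquad\|r\|^2\le\Gamma .
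\end{equation}
The second inequality uses $J\le1$ and $\theta\ge\frac12$. Concavity now gives
\[
\E (U^+)^{1-\theta}\le U^{1-\theta}-c\,U^{-\theta}\Gamma^2\le U^{1-\theta}-c\Gamma .
\]
Hence $Z=\sum_{t<\tau}\Gamma(t)$ satisfies $\E Z\le CU(0)^{1-\theta}$, which tends to zero with $\delta$.

Write
\[
p(t\wedge\tau)=p(0)-h\sum_{s<t\wedge\tau}\nabla V(p(s))+M(t).
\]
By (B3) and \eqref{U}, $M$ is a martingale with $\E\|M(t)\|^2\le\E Z$. Using (B1) for the scale at time $\tau$, we find
\[
\sup_t\chi(t\wedge\tau)\le\delta+hZ+\sup_t\|M(t)\|+2\sqrt Z .
\]
The inequalities of Markov and Doob show that $\PP(\tau<\infty)\le\varepsilon$ for small $\delta$. Almost surely, $Z$ is finite and $M$ converges. On $\{\tau=\infty\}$ it follows that $p(t)$ converges and $U(t)\to0$, so $W(t)\to0$.

For the rate, put $\xi(t)=U(t)\mathbf 1_{t<\tau}$. It is almost surely summable, because $U\le CU^\theta\le C\Gamma$ before $\tau$. By \eqref{U}, $X(t)=t\xi(t)$ satisfies $\E X^+\le X+\xi$, so it converges. Its limit is zero, since $\xi$ is summable. Thus $V=o(1/t)$ and $\|e\|=o(t^{-1/4})$ on $\{\tau=\infty\}$.
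\end{proof}

The third lemma shows that the ternary symbols can lead the formation to any prescribed realization. The route has to avoid the other realizations, near which the available moves become arbitrarily small.

\begin{lemma}\label{steer}
Let $0<\ell_0<\ell_1$, $p^*\in\D\cap H$ and $\delta>0$. There is an integer $L\ge1$ such that, from every state with $p\in H$ and $\ell_0\le W\le\ell_1$,
\[
\PP\big(\|p(L)-p^*\|+\|r(L)\|\le\delta\big)\ge8^{-m(N+1)L}.
\]
\end{lemma}

\begin{proof}
By (A1), it suffices to find one successful sequence of symbols whose length $L$ does not depend on the initial state. The scales are initially bounded and at most double in each step. They therefore stay uniformly bounded over any bounded number of steps.

\emph{Step 1: moving away from $\D$.} If $\rho^2\ge\ell_0/2$, choose all symbols zero. Otherwise some $r_k$ is at least $(8\ell_0/(hm))^{1/2}$. Set $\beta_k=1$, let $\alpha_{k,1}$ range over $\{-1,0,1\}$, and set all other symbols to zero. The three resulting values of $e_k^+$ have second difference $2(32hr_k)^2$. One of them thus has modulus at least $(32hr_k)^2/2$. Since $W^+\le5\ell_1$, in both cases one step puts $p$ in a fixed compact set $\mathcal K\subset H\setminus\D$.

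\emph{Step 2: waiting.} If all symbols are zero, then $p$ does not move and
\[
\|r^+\|_\infty\le\max\{2\|w\|_\infty,\ \|r\|_\infty/2\}.
\]
On a compact subset of $H\setminus\D$, $\|w\|_\infty$ is bounded away from zero. After a bounded wait, and during any further wait, we therefore have
\begin{equation}\label{wait}
(2\gamma)^{-m}\|w\|_\infty\le r_k\le2\|w\|_\infty\quad\text{for all }k .
\end{equation}
The lower bound follows from admissibility and the connectedness of $\mathbb G$.

\emph{Step 3: approaching a waypoint.} Equip $H$ with the norm $|x|_B=\min\{\|y\|_\infty:\bar By=x\}$, and let $\rho_B$ be the distance to $\D\cap H$ in this norm. The absolute row sums of $B^TB$ are at most $2\Delta$, so
\begin{equation}\label{wB}
\|w(p)\|_\infty\le4\Delta\sqrt N\rho_B(p).
\end{equation}
For $q\in H\setminus\D$ define
\[
\mathbb B(q)=\{p\in H:|p-q|_B<\rho_B(q)/8\},\qquad
\widehat{\mathbb B}(q)=\{p\in H:|p-q|_B\le\rho_B(q)/2\}.
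\]
We claim that, for fixed $q$, a bounded number of steps leads from $\widehat{\mathbb B}(q)$ into $\mathbb B(q)$.

Wait until \eqref{wait} holds. By \eqref{wB} and \eqref{step}, the numbers $s_k=16hr_k$ then lie in an interval $[\underline s,\overline s]$ that depends only on $q$, with
\[
\underline s>0,\qquad\overline s=192h\Delta\sqrt N\rho_B(q)<\rho_B(q)/8 .
\]
Write $p-q=\bar By$ with $\|y\|_\infty=|p-q|_B$, and choose $\beta_k=1$ and $\alpha_{k,j}=\mathrm{sign}(y_{k,j})$. This replaces $y_{k,j}$ by $y_{k,j}-s_k\,\mathrm{sign}(y_{k,j})$. Consequently,
\[
|p^+-q|_B\le\max\{|p-q|_B-\underline s,\ \overline s\}.
\]
The configuration stays in $\widehat{\mathbb B}(q)$, and repeating the wait and the move proves the claim.

\emph{Step 4: joining waypoints.} The relative positions along a spanning tree are linear coordinates on $H$. In these coordinates, $\D\cap H$ lies in a product of $n-1$ spheres. This product is a compact submanifold of codimension $n-1\ge2$, so its complement is connected and dense. The larger set $H\setminus\D$ is then connected and dense as well. Any two of the open balls $\mathbb B(q)$, which cover it, are therefore joined by a finite chain of such balls in which consecutive ones meet.

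Suppose that $\mathbb B(q)$ meets $\mathbb B(q')$. Since $\rho_B$ is $1$-Lipschitz, $\rho_B(q)\le\frac97\rho_B(q')$. Every $p\in\mathbb B(q)$ then satisfies
\[
|p-q'|_B\le\tfrac14\rho_B(q)+\tfrac18\rho_B(q')\le\tfrac{25}{56}\rho_B(q').
\]
Thus $\mathbb B(q)\subset\widehat{\mathbb B}(q')$, and Step 3 moves the configuration along any chain.

Finitely many balls cover $\mathcal K$, so any fixed ball $\mathbb B(q)$ is reached from $\mathcal K$ in a bounded number of steps. Choose $q\in H\setminus\D$ close to $p^*$, move into $\mathbb B(q)$, and wait until a common time $L$ by which \eqref{wait} holds. Then $|p-p^*|_B\le\frac98|q-p^*|_B$, and $\|r\|\le C|q-p^*|_B$ by \eqref{wait} and \eqref{wB}, with $C$ independent of $q$. Taking $q$ close enough to $p^*$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
The claim on plaintexts follows from (A1) and (B1), and stability in probability from Lemma~\ref{capture}. For the rest, assume $p(0)\in H$, and let $\mathcal F_t$ be generated by the states up to time $t$. We use L\'evy's zero-one law: $\PP(\mathcal A_\nu\mid\mathcal F_t)$ converges almost surely to the indicator of $\mathcal A_\nu$.

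\emph{Proof of (T1) and (T3).} By \eqref{far}, $\E W(t)$ is bounded. Fatou's lemma gives $\liminf W(t)<\infty$ almost surely. Consider such a trajectory on which $W(t)\not\to0$. For some integer $j\ge1$, each of the inequalities $W\ge1/j$ and $W\le j$ holds infinitely often. Either $W\le j$ eventually, or $W$ crosses $j$ upwards infinitely often, landing each time in $(j,5j]$. In both cases $W(t)\in[1/j,5j]$ infinitely often.

Fix $p^*\in\D\cap H$, regular if $\nu=1$. Lemmas~\ref{capture} and~\ref{steer} and the Markov property give constants $c_j>0$ such that
\[
\PP(\mathcal A_\nu\mid\mathcal F_t)\ge c_j\quad\text{whenever }W(t)\in[1/j,5j].
\]
By L\'evy's law, $\mathcal A_\nu$ occurs on almost every trajectory with $W(t)\not\to0$. But $\mathcal A_\nu$ implies $W(t)\to0$. Hence $W(t)\to0$ almost surely, which proves (T1).

Now let $\nu=3$. By compactness, a trajectory with $W(t)\to0$ accumulates at $(p',0)$ for some $p'\in\D\cap H$. Lemma~\ref{capture} applies at every such $p'$. So $\PP(\mathcal A_3\mid\mathcal F_t)$, which is a function of the state at time $t$, is at least $1/2$ infinitely often. L\'evy's law gives (T3).

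\emph{Proof of (T2).} We combine two Lyapunov functions, in the manner of the proof of Harris' theorem in \cite{hm}. By \eqref{near} and compactness of $\D\cap H$, there are $\ell_0>0$ and $\mu_1\in(0,1)$ such that $\E W^+\le(1-\mu_1)W$ whenever $W\le\ell_0$. Thus $Y=\min\{W,\ell_0\}$ is a supermartingale, and $\E Y^+\le(1-\mu_1)Y$ when $W\le\ell_0$.

Put $\ell_1=\max\{2\ell_0,2b_0/\mu_0^2\}$. Lemma~\ref{steer} gives $L$ such that $\PP(W(L)\le\ell_0/2)\ge c$ whenever $\ell_0\le W(0)\le\ell_1$. Hence, for some $\eta\in(0,1)$,
\begin{equation}\label{Y}
\E Y(L)\le(1-\eta)Y(0)\quad\text{if }W(0)\le\ell_1 .
\end{equation}
Iterating \eqref{far} gives
\begin{equation}\label{WL}
\E W(L)\le(1-\mu_0)W(0)+b_0/\mu_0\le(1-\mu_0/2)W(0)\quad\text{if }W(0)\ge\ell_1 .
\end{equation}

Let $\Psi=Y+\epsilon W$ with $\epsilon=\eta\ell_0/(2\cdot5^L\ell_1)$, so that $\epsilon W\le\Psi\le(1+\epsilon)W$. If $W(0)\le\ell_1$, then
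\[
\epsilon W(L)\le\epsilon5^L(\ell_1/\ell_0)Y(0)=\tfrac\eta2Y(0),
\]
and \eqref{Y} gives $\E\Psi(L)\le(1-\eta/2)\Psi(0)$. If $W(0)\ge\ell_1$, then \eqref{WL} gives
\[
\E\Psi(L)\le\Psi(0)-\frac{\epsilon\mu_0}2W(0)\le\Big(1-\frac{\epsilon\mu_0}{2(1+\epsilon)}\Big)\Psi(0).
\]
So $\E\Psi$ contracts by a fixed factor every $L$ samples. Using $W^+\le5W$ in between, we obtain $\E W(t)\le C\lambda^tW(0)$ for some $\lambda\in(0,1)$. This is the stated estimate, up to a change of $C$.

Finally, $\sum_t\lambda^{-t/2}W(t)$ has finite expectation, so $W(t)=O(\lambda^{t/2})$ almost surely. Since $\|p^+-p\|^2\le W$ by (B3), $p(t)$ converges exponentially to a point of $\D$.
\end{proof}

\section{Numerical Example}\label{sec:ex}

We evaluate the design parameters for the example of \cite{source}, a square with one diagonal. After halving the lengths, $d=\frac12\mathrm{col}(1,1,\sqrt2,1,1)$, with $N=2$ and $\Delta=3$. The local guarantee in \cite{source} uses $\sigma=4$. The encrypted factors then reach about $10^4$ and their products about $10^8$.

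In our scheme $\gamma=8$, and $h=2^{-18}$ satisfies \eqref{step}. Each sensing node sends four ternary symbols per sample. Every realization consists of two nondegenerate triangles with a common edge and is therefore infinitesimally rigid. So (T2) applies, even if all agents start at one point, which is an equilibrium of \eqref{old}.

The five distances also allow the square to be folded along its diagonal. Adding the second diagonal excludes this realization. The graph is then no longer minimally rigid, but (T2) applies with the same $h$ and $\gamma$, and the agents converge almost surely to a square.

The triangles of Proposition~\ref{limit}(ii) are covered as well: the nondegenerate ones by (T2), and the collinear one by (T3).

\section{Conclusion}\label{sec:con}

With dither and coupled scales, ternary plaintexts suffice for encrypted distance-based formation control on every connected graph with at least three agents. Under the sampling bound \eqref{step} and with admissible initial scales, convergence is global. It is exponential in mean square for almost every target under linear feedback, and almost sure for every realizable target under cubic feedback.

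The scheme trades precision per sample for a larger number of samples, and the constant in \eqref{step} has not been optimized. The local rate \eqref{near} is explicit, but the global constants in (T2) may be extremely poor. A good general bound should not be expected, since deciding realizability is NP-hard \cite{saxe}. We have not treated collision avoidance, or the linear feedback at targets with no regular realization.

\end{document}
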